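# A Short Proof of the PAC-Bayes Bound for the Binned Calibration Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibration error of a classifier is usually estimated by grouping its predictions into bins. Fujisawa and Futami (2025) bounded the error of this estimate within the PAC-Bayes framework. Their proof passes through an auxiliary binned predictor and controls dependent bin sums by expanding an exponential moment over all sign patterns. We show that both steps can be avoided. Given the confidence scores, different bins carry independent noise, so it suffices to multiply Hoeffding's bounds for the individual bins. The resulting proof is short, uses no further assumptions, and gives a bound that is term by term no larger than the original. It also covers the calibration of all classes, recalibration, and uniform-mass binning.

## 1. Introduction

A classifier is *calibrated* when its confidence equals the probability that it is correct. The *top-label calibration error* (TCE) measures departure from this property, but it involves an unknown conditional probability. In practice, one therefore reports the *expected calibration error* (ECE), which compares accuracy with confidence inside each of $B$ bins (Naeini et al., 2015; Guo et al., 2017).

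The main theorem of Fujisawa and Futami (2025), hereafter FF, bounds the gap between these two quantities, even when the classifier is trained on the data used to compute the ECE. FF identify two obstacles: (i) the ECE is not an average of independent terms, and (ii) bins can be empty. They overcome these with a concentration inequality that treats all bins jointly.

Our contribution is a proof in which neither obstacle needs separate treatment. We center each label at its conditional mean given the confidence score. Conditionally on the scores, the bins are then fixed, disjoint sets of independent centered variables, and the exponential moment factorizes. An empty bin is just an empty sum. The randomness of the scores enters through a single i.i.d. average.

Sections 3 and 4 state the results, and Section 5 discusses earlier work. The whole proof of the main theorem, including the two textbook facts it uses, is in Appendices A.1 and A.2. Theorems 1–3 and Corollaries 1–2 carry the same numbers as the results of FF that they imply.

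## 2. Preliminaries

We fix the setting in Section 2.1 and the calibration metrics in Section 2.2.

### 2.1 Notation and Setting

Let $S=\{(X_m,Y_m)\}_{m=1}^n$ consist of i.i.d. copies of $(X,Y)$, where $Y\in\{0,\dots,K-1\}$ and $K\ge2$. A classifier $f_w$, indexed by $w\in\mathcal W$, maps inputs to probability vectors. It predicts $C=\operatorname{argmax}_k f_w(X)_k$, with a fixed rule for ties. Its *score* and its *correctness* are

$$P=f_w(X)_C\in[0,1],\qquad A=\mathbf 1\{Y=C\}.$$

We write $(P_m,A_m)$ for their values on the $m$-th example. The binary setting of FF is obtained by letting $P$ be the predicted probability of label $1$ and setting $A=Y$. The proofs do not distinguish between the two settings.

A *prior* $\pi$ is a distribution on $\mathcal W$ that does not depend on $S$. A *posterior* $\rho$ may depend on $S$. All quantities that we integrate are assumed jointly measurable.

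### 2.2 Calibration Metrics

Let $g_w(p)=\mathbb E[A\mid P=p]$. Then

$$\mathrm{TCE}(f_w)=\mathbb E\,|g_w(P)-P|.$$

Partition $[0,1]$ into intervals $I_1,\dots,I_B$ of length $1/B$, and let $J_i=\{m:P_m\in I_i\}$. The ECE weights the gap between the mean correctness and the mean score in bin $i$ by $|J_i|/n$. Cancelling $|J_i|$ gives

$$\mathrm{ECE}(f_w,S)=\frac1n\sum_{i=1}^B\Big|\sum_{m\in J_i}(A_m-P_m)\Big|.\tag{1}$$

The **total bias** is $\mathrm{Bias}(f_w,S)=|\mathrm{TCE}(f_w)-\mathrm{ECE}(f_w,S)|$.

## 3. Analysis of the ECE by Conditioning on the Scores

### 3.1 Total Bias for a Fixed Classifier

We work under the smoothness assumption of FF.

**Assumption 1.** For each $w$, the function $g_w$ is $L$-Lipschitz.

**Theorem 1.** *Under Assumption 1, fix $w$, $\varepsilon\in(0,1)$ and $\lambda>0$. With probability at least $1-\varepsilon$,*

$$\mathrm{Bias}(f_w,S)\le\frac{1+L}{B}+\frac{(B+1)\log2+\log\frac1\varepsilon+\frac{\lambda^2}{n}}{2\lambda}.$$

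This is a special case of the next theorem. Taking $\lambda=\sqrt{Bn}$ and $B\asymp n^{1/3}$ recovers the known rate $\mathcal O(n^{-1/3})$.

### 3.2 Total Bias on the Training Data

The main result allows the classifier to depend on $S$.

**Theorem 2.** *Under Assumption 1, fix a prior $\pi$, $\varepsilon\in(0,1)$ and $\lambda>0$. With probability at least $1-\varepsilon$, simultaneously for all $\rho$,*

$$\mathbb E_{w\sim\rho}\mathrm{Bias}(f_w,S)\le\frac{1+L}{B}+\frac{\mathrm{KL}(\rho\|\pi)+(B+1)\log2+\log\frac1\varepsilon+\frac{\lambda^2}{n}}{2\lambda}.\tag{2}$$

The proof is in Appendix A.2. Since $B+1\le2B$, the right-hand side of (2) is at most

$$\frac{1+L}{B}+\frac{\mathrm{KL}(\rho\|\pi)+B\log2+\log\frac1\varepsilon+\frac{2\lambda^2}{n}}{\lambda},$$

which is the bound in Theorem 2 of FF. Their appendix improves $2\lambda^2/n$ to $\lambda^2/(2n)$ when the score has a density. Inequality (2) implies that version too, without the density assumption.

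The proof rests on the pointwise inequality

$$n\,\mathrm{Bias}(f_w,S)\le \frac{n(1+L)}{B}+|N_0|+|N_1|+\dots+|N_B|.$$

Here $N_0$ is a centered i.i.d. sum that depends only on the scores, and $N_i$ is the label noise in bin $i$. Given the scores, $N_1,\dots,N_B$ are independent.

**Comparison with existing proofs:** Building on Futami and Fujisawa (2024), FF take the following steps before the final change of measure.

1. They construct a population-level binned predictor and derive a formula for its calibration error.
2. They compare this error with the TCE, using Jensen's inequality in one direction and a three-term decomposition in the other.
3. They center each bin sum at its population mean. The resulting sums are dependent, so they expand the exponential moment into $2^B$ signed terms.
4. They verify a bounded-difference condition for each term and apply McDiarmid's estimate.

Hoeffding's lemma could replace McDiarmid's estimate in step 4, but the dependence in step 3 would remain. Our change of centering removes that dependence, so steps 3 and 4 become a product of scalar bounds. It also makes the binned predictor unnecessary, so steps 1 and 2 become a triangle inequality for finite sums. We retain from FF the form (1) of the ECE and the standard change of measure.

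### 3.3 Calibration of All Classes

Let $G_w(u)=\mathbb E[\mathbf e_Y\mid f_w(X)=u]$, where $\mathbf e_Y$ is the one-hot label. Partition $[0,1]^K$ into $B$ cubes of side $B^{-1/K}$, and let $J_i$ index the examples whose prediction falls in cube $i$. Define

$$\mathrm{CE}_K(f_w)=\mathbb E\|G_w(f_w(X))-f_w(X)\|_1,$$

$$\mathrm{ECE}_K(f_w,S)=\frac1n\sum_{i=1}^B\Big\|\sum_{m\in J_i}\big(\mathbf e_{Y_m}-f_w(X_m)\big)\Big\|_1.$$

**Theorem 3.** *Suppose that each $G_w$ is $L$-Lipschitz in $\|\cdot\|_1$. Fix $\pi$, $\varepsilon\in(0,1)$ and $\lambda>0$. With probability at least $1-\varepsilon$, simultaneously for all $\rho$,*

$$\mathbb E_{w\sim\rho}|\mathrm{CE}_K(f_w)-\mathrm{ECE}_K(f_w,S)|\le\frac{K(1+L)}{B^{1/K}}+\frac{\mathrm{KL}(\rho\|\pi)+(BK+1)\log2+\log\frac1\varepsilon+\frac{4\lambda^2}{n}}{2\lambda}.$$

The proof is in Appendix A.3. In Theorem 3 of FF, the last fraction is $\big(\mathrm{KL}(\rho\|\pi)+BK\log2+\log\frac1\varepsilon+\frac{K^2\lambda^2}{2n}\big)/\lambda$, which is no smaller because $K\ge2$. Their density assumption is again unnecessary.

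## 4. Bounds under Recalibration and Uniform-Mass Binning

The results of this section are proved in Appendix B.

### 4.1 Generalization and Total Bias after Recalibration

Fix a trained classifier $f_w$, and let $\eta_v$ be a family of maps from the probability simplex to itself. Now $S$ is a recalibration sample independent of the training data, and $S'$ is an independent test sample of the same size $n$. We fix a prior $\tilde\pi$ over $v$, together with $\varepsilon\in(0,1)$ and $\lambda>0$.

**Corollary 1.** *With probability at least $1-\varepsilon$ over $S$, simultaneously for all $\tilde\rho$,*

$$\mathbb E_{v\sim\tilde\rho}\big|\mathbb E_{S'}\mathrm{ECE}(\eta_v\circ f_w,S')-\mathrm{ECE}(\eta_v\circ f_w,S)\big|\le\frac{\mathrm{KL}(\tilde\rho\|\tilde\pi)+B\log2+\log\frac1\varepsilon+\frac{4\lambda^2}{n}}{\lambda}.$$

**Corollary 2.** *If the classifiers $\eta_v\circ f_w$ satisfy Assumption 1, then the conclusion of Theorem 2 holds for $\mathbb E_{v\sim\tilde\rho}\mathrm{Bias}(\eta_v\circ f_w,S)$, with $\mathrm{KL}(\tilde\rho\|\tilde\pi)$ in place of $\mathrm{KL}(\rho\|\pi)$.*

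### 4.2 Uniform-Mass Binning

FF leave uniform-mass binning to future work. In this scheme, the examples are sorted by score, with ties broken by index. The sets $J_1,\dots,J_B$ in (1) are consecutive blocks of size at most $\lceil n/B\rceil$. These bins are random, but conditioning on the scores fixes them.

**Corollary 3.** *Theorem 2 holds for uniform-mass binning, with $(1+L)\lceil n/B\rceil/n$ in place of $(1+L)/B$.*

## 5. Related Work

The closest works are FF and Futami and Fujisawa (2024), whose common argument was described in Section 3.2. The 2024 paper treats binary classification. It also bounds the expected bias of uniform-mass binning, under a density assumption and with additional error terms. Futami and Fujisawa (2026) express the binned ECE through the $2^B$ sign patterns within a broader information-theoretic analysis. The population-level binned predictor, and its comparison with the original predictor, appear in Kumar et al. (2019).

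Gupta et al. (2020) and Gupta and Ramdas (2021) apply Hoeffding's inequality conditionally within each bin and then take a union bound. Futami and Fujisawa (2024) introduced their joint argument to improve on the rates from that approach. Our proof returns to the individual bins but multiplies their exponential moments. The bin sizes then enter only through their sum.

Conditioning on the inputs is a standard device in the analysis of partitioning regression estimates (Györfi et al., 2002). In calibration, Chatterjee and Barber (2026) condition on the scores to analyze a rank-based test of perfect calibration. The two lemmas below are classical (Hoeffding, 1963; McAllester, 2003; Alquier et al., 2016). What we add is the observation that these tools, applied to decomposition (4) below, give the theorem of FF at full strength.

## 6. Conclusion and Limitations

Conditioning on the scores reduces the PAC-Bayes bound for the ECE to Hoeffding's lemma for $B+1$ scalar sums. The constants improve, while the rate $n^{-1/3}$ is unchanged. The bias bounds still need the Lipschitz assumption. For each fixed classifier, the bins must also be determined by the scores alone, so the argument does not cover bins fitted directly to the labels.

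## Appendix A. Proofs for Section 3

### A.1 Two Standard Facts

**Lemma 1 (Hoeffding).** *Let $N$ be a sum of $k\ge0$ independent centered variables, each taking values in an interval of length $c$. Then $\mathbb Ee^{t|N|}\le2e^{kc^2t^2/8}$ for all $t>0$.*

*Proof.* For one summand $Z$, the function $\psi(t)=\log\mathbb Ee^{tZ}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $Z$ under an exponentially tilted law, and so is at most $c^2/4$. Hence $\psi(\pm t)\le c^2t^2/8$. Now use independence and $e^{t|N|}\le e^{tN}+e^{-tN}$. ∎

**Lemma 2 (change of measure).** *Let $h(w,S)$ be bounded, with $\mathbb E_Se^{h(w,S)}\le M$ for every $w$. With probability at least $1-\varepsilon$, every $\rho$ satisfies $\mathbb E_\rho h\le\mathrm{KL}(\rho\|\pi)+\log(M/\varepsilon)$.*

*Proof.* By Fubini's theorem and Markov's inequality, $\mathbb E_\pi e^h\le M/\varepsilon$ with probability at least $1-\varepsilon$. We may assume $\mathrm{KL}(\rho\|\pi)<\infty$. With $q=d\rho/d\pi$, Jensen's inequality gives

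$$\mathbb E_\rho h-\mathrm{KL}(\rho\|\pi)=\mathbb E_\rho\log(e^h/q)\le\log\mathbb E_\pi e^h.\qquad∎$$

### A.2 Proof of Theorems 2 and 1 (Total Bias)

Fix $w$. Put $\delta=(1+L)/B$ and $r_m=g_w(P_m)-P_m$, and define

$$N_0=\sum_{m=1}^n\big(|r_m|-\mathrm{TCE}(f_w)\big),\qquad N_i=\sum_{m\in J_i}\big(A_m-g_w(P_m)\big)\quad(1\le i\le B).$$

**Step 1: a pointwise bound.** By Assumption 1, the numbers $r_m$ in one bin differ by at most $\delta$. Each is therefore within $\delta$ of their average, so

$$0\le\sum_{m\in J_i}|r_m|-\Big|\sum_{m\in J_i}r_m\Big|\le\delta|J_i|.\tag{3}$$

The $i$-th absolute value in (1) equals $|\sum_{m\in J_i}r_m+N_i|$. By (3), it differs from $\sum_{m\in J_i}|r_m|$ by at most $\delta|J_i|+|N_i|$. Summing over $i$ and using $\sum_m|r_m|=n\,\mathrm{TCE}(f_w)+N_0$, we obtain

$$n\big(\mathrm{Bias}(f_w,S)-\delta\big)\le\sum_{i=0}^B|N_i|.\tag{4}$$

**Step 2: the moment factorizes.** The pairs $(P_m,A_m)$ are independent. Given $\mathbf P=(P_1,\dots,P_n)$, the $A_m$ are thus independent Bernoulli variables with means $g_w(P_m)$, while $N_0$ and the disjoint sets $J_i$ are fixed. Hence, for $t>0$,

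$$
\begin{aligned}
\mathbb E\,e^{t\sum_{i=0}^B|N_i|}
&=\mathbb E\Big[e^{t|N_0|}\prod_{i=1}^B\mathbb E\big[e^{t|N_i|}\,\big|\,\mathbf P\big]\Big]\\
&\le\mathbb E\Big[e^{t|N_0|}\prod_{i=1}^B2e^{|J_i|t^2/8}\Big]
\le2^{B+1}e^{nt^2/4}.
\end{aligned}\tag{5}
$$

Both inequalities are Lemma 1 with $c=1$. The second uses $\sum_i|J_i|=n$ and the fact that the $|r_m|$ are i.i.d. in $[0,1]$ with mean $\mathrm{TCE}(f_w)$.

**Step 3: change of measure.** Take $t=2\lambda/n$. By (4) and (5), Lemma 2 applies with

$$h=2\lambda\big(\mathrm{Bias}(f_w,S)-\delta\big),\qquad M=2^{B+1}e^{\lambda^2/n}.$$

Dividing its conclusion by $2\lambda$ proves Theorem 2. Theorem 1 is the case in which $\pi$ and $\rho$ are both the point mass at $w$. ∎

### A.3 Proof of Theorem 3 (All Classes)

Fix $w$. Put $U_m=f_w(X_m)$, $r_m=G_w(U_m)-U_m$ and $\delta=K(1+L)B^{-1/K}$, and define

$$N_0=\sum_{m=1}^n\big(\|r_m\|_1-\mathrm{CE}_K(f_w)\big),\qquad N_i=\sum_{m\in J_i}\big(\mathbf e_{Y_m}-G_w(U_m)\big).$$

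Within a cube, the vectors $r_m$ differ by at most $\delta$ in $\|\cdot\|_1$. Step 1 is valid for any norm, and gives

$$n\big(|\mathrm{CE}_K(f_w)-\mathrm{ECE}_K(f_w,S)|-\delta\big)\le|N_0|+\sum_{i=1}^B\|N_i\|_1=:\Sigma.$$

The coordinates of $N_i$ sum to zero. Therefore

$$\|N_i\|_1=\max_{T\subseteq\{1,\dots,K-1\}}\Big|2\sum_{k\in T}(N_i)_k\Big|,$$

where label $0$ can be left out because a set and its complement give the same value. Given $\mathbf U=(U_1,\dots,U_n)$, each expression inside the absolute value is a sum of $|J_i|$ independent terms, namely the centered versions of $2\cdot\mathbf 1\{Y_m\in T\}$. Summing Lemma 1 over the $2^{K-1}$ sets yields

$$\mathbb E\big[e^{t\|N_i\|_1}\,\big|\,\mathbf U\big]\le2^Ke^{|J_i|t^2/2}.$$

Since $\|r_m\|_1\in[0,2]$, we also have $\mathbb Ee^{t|N_0|}\le2e^{nt^2/2}$. Multiplying as in (5) gives $\mathbb Ee^{t\Sigma}\le2^{BK+1}e^{nt^2}$. Take $t=2\lambda/n$ and apply Lemma 2 as in Step 3. ∎

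## Appendix B. Proofs for Section 4

### B.1 Proof of Corollaries 1 and 2 (Recalibration)

Corollary 2 is Theorem 2 for the family $v\mapsto\eta_v\circ f_w$.

For Corollary 1, fix $v$, compute $(P_m,A_m)$ from $\eta_v\circ f_w$, and drop the classifier from the notation. We condition on the bin indices instead of the scores. Let $b_m$ be the index of the bin containing $P_m$, and put

$$r_m=\mathbb E[A_m-P_m\mid b_m],\qquad N_i=\sum_{m\in J_i}(A_m-P_m-r_m),\qquad D=\sum_{m=1}^n|r_m|.$$

Use primes for the same quantities on $S'$. Since $r_m$ is constant on each bin, (3) holds with $\delta=0$. Thus

$$n|\mathrm{ECE}(S')-\mathrm{ECE}(S)|\le|D'-D|+\sum_{i=1}^B\big(|N_i|+|N_i'|\big).$$

The difference $D'-D$ depends only on the bin indices. It is a sum of $2n$ independent centered variables, each with range of length at most $1$. Given the bin indices, the $2B$ noise sums are independent. Together they contain $2n$ independent centered variables, each with range of length at most $2$. Jensen's inequality and the factorization in (5) give

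$$\mathbb E_S\,e^{tn|\mathbb E_{S'}\mathrm{ECE}(S')-\mathrm{ECE}(S)|}\le\mathbb E_{S,S'}\,e^{tn|\mathrm{ECE}(S')-\mathrm{ECE}(S)|}\le2^{2B+1}e^{5nt^2/4}.$$

With $t=3\lambda/n$, Lemma 2 bounds the left-hand side of Corollary 1 by

$$\frac{\mathrm{KL}(\tilde\rho\|\tilde\pi)+(2B+1)\log2+\log\frac1\varepsilon}{3\lambda}+\frac{15\lambda}{4n}.$$

The claim follows from $2B+1\le3B$ and $15/4\le4$. ∎

### B.2 Proof of Corollary 3 (Uniform-Mass Binning)

Let $d_i$ be the difference between the largest and smallest scores in $J_i$, with $d_i=0$ for an empty block. Inequality (3) holds with $(1+L)d_i$ in place of $\delta$. The blocks are consecutive, so $\sum_id_i\le1$, and hence

$$\sum_{i=1}^B(1+L)d_i|J_i|\le(1+L)\lceil n/B\rceil.$$

Thus (4) holds with $\delta=(1+L)\lceil n/B\rceil/n$. For each fixed $w$, the sets $J_i$ are functions of $\mathbf P$, so Steps 2 and 3 apply unchanged. ∎
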